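# Irreducible Concepts, Context-Freeness and Strong Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A language is regular exactly when its syntactic concept lattice is finite. We prove a context-free counterpart of one direction of this fact. The lattice of every language has a unique least basis, consisting of the concepts that are irreducible with respect to concatenation and union. If this basis is finite, the language is context-free and has a canonical grammar that can be strongly learned in the limit using membership queries. In particular, every language with finitely many primes is context-free, with no chain condition or unique factorisation assumed. We also examine the two families of canonical grammars proposed by Clark (2015). Every language in the first family is accepted by a real-time deterministic pushdown automaton, and its primes can be identified in the limit. The grammars of the second family, which was designed for strong learning, cannot be strongly learned by any algorithm.

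## 1 Introduction

A strong learner must recover a grammar, up to isomorphism, from information about its strings. This is possible only if the strings determine the grammar. Clark (2014) obtained such a result for substitutable languages with finitely many prime congruence classes. Kuriyama (2026) extends it to certain languages that are substitutable relative to a fixed finite monoid.

Clark (2015) dropped substitutability by moving to the syntactic concept lattice, and defined canonical grammars for two classes. The class $\mathfrak L_{\rm P}$ uses all the primes of the lattice. It requires finitely many primes, unique factorisation and both chain conditions. The class $\mathfrak L_{\rm MJ}$ uses only those primes that can be defined both by one string and by one context. That paper gives no learning algorithm. It suggests that finiteness properties of the lattice govern the existence of canonical grammars, and it leaves open whether a learner can select the primes of the second grammar with only finitely many errors.

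We show that a single finiteness property suffices. It concerns a subset of the primes, which we call the irreducible concepts. Any set of strings with finitely many irreducible concepts is context-free, and its canonical grammar is strongly learnable. The resulting class properly contains $\mathfrak L_{\rm P}$, and includes nondeterministic languages and languages with infinitely many primes. On the other hand, the answer to the open question about $\mathfrak L_{\rm MJ}$ is negative, even for a learner that is handed a weakly correct grammar.

The positive results rest on the following observation. The length of a shortest string of a concept bounds the number of obligatory factors in a decomposition. All the other factors are optional, and so are controlled by Higman's lemma. Induction on this length is taken from (Clark, 2015). The use of well-quasi-orders to obtain regular sets goes back to Haines (1969) and Ehrenfeucht et al. (1983).

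Sections 2 and 3 fix notation and the learning model. Section 4 constructs the least basis, and Section 5 gives the canonical grammar and its learner. Sections 6 and 7 treat the two earlier classes. We end with an example and some discussion.

## 2 Preliminaries

### 2.1 Strings, Contexts and Concepts

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string, and $L\subseteq\Sigma^*$ a language. A context $l\Box r$ *accepts* $w$ if $lwr\in L$. For a set $C$ of contexts, $C^\triangleleft$ is the set of strings accepted by every member of $C$. The sets of this form are the *closed sets*, or *concepts*. Ordered by inclusion they form the syntactic concept lattice $\mathfrak B(L)$ (Clark, 2013).

We write $\mathrm{cl}(Y)$ for the least concept containing $Y$. The language $L$ is a concept. If $X$ is a concept then so is $u^{-1}X=\{v\mid uv\in X\}$. We often use the standard fact that, for a concept $X$,
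$$Y_1\cdots Y_k\subseteq X\quad\text{implies}\quad \mathrm{cl}(Y_1)\cdots\mathrm{cl}(Y_k)\subseteq X. \tag{1}$$

A concept $X$ is *composite* if $X=YZ$ for concepts $Y,Z$ both different from $X$, and *prime* otherwise (Clark, 2015). Products always mean ordinary concatenation of sets.

### 2.2 Width and Subwords

The *width* $\omega(X)$ of a nonempty set of strings is the length of its shortest member. Thus $\omega(YZ)=\omega(Y)+\omega(Z)$. A set is *nullable* if it contains $\lambda$.

For a sequence $\alpha=\langle Y_1,\dots,Y_k\rangle$ of nonempty sets, put $\bar\alpha=Y_1\cdots Y_k$. The empty sequence has product $\{\lambda\}$. The width of $\alpha$ is $\omega(\bar\alpha)$.

Write $\alpha\preceq\beta$ if $\alpha$ is obtained from $\beta$ by deleting members. If the two sequences have equal width then the deleted members are nullable. Hence
$$\alpha\preceq\beta\ \text{ and }\ \omega(\bar\alpha)=\omega(\bar\beta)\quad\text{imply}\quad\bar\alpha\subseteq\bar\beta. \tag{2}$$

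Higman's lemma (Higman, 1952) states that every infinite sequence of words over a finite alphabet has an infinite $\preceq$-ascending subsequence. In particular, every set of words has finitely many minimal members.

## 3 Weak and Strong Learning

A learner is an algorithm that receives an enumeration of $L$, may ask membership queries, and outputs a sequence of grammars. It learns a grammar $G$ for $L$ *weakly* if, on every enumeration, this sequence is eventually a fixed grammar for $L$ (Gold, 1967). It learns $G$ *strongly* if that grammar is also $G$ up to renaming of nonterminals (Clark, 2014). We impose no bound on running time.

Call a family of statements about $L$ *refutable* if a procedure with membership queries halts exactly on the false ones. Refutable statements are closed under finite conjunction, finite disjunction and universal quantification over finite objects.

The truth value of a refutable statement can be found in the limit: assume it true until it is refuted. The first true statement in an effective list, if there is one, can be found in the same way. A finite succession of such computations also converges, if each is restarted whenever an earlier one changes its answer.

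A *name* for a concept $X$ is a finite set $C$ of contexts with $X=C^\triangleleft$. Queries decide membership in a named concept, and therefore in a product of named concepts. Inclusions and equalities between such products are refutable.

## 4 Primes and Irreducibles

Primality takes account only of concatenation, and we would like to allow unions too. Some restriction is needed, since every concept is a union of products of closures of letters. We require the products to have the right width.

**Definition 1.** A sequence $\alpha$ of nonempty concepts *fits* a nonempty concept $X$ if $\bar\alpha\subseteq X$ and $\omega(\bar\alpha)=\omega(X)$.

**Definition 2.** A nonempty concept $X$ is *reducible* if every $w\in X$ lies in $\bar\alpha$ for some $\alpha$ that fits $X$ and does not have $X$ as a member. Otherwise it is *irreducible*. We write $\mathfrak I(L)$ for the set of irreducible concepts.

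If $X=YZ$ then $\langle Y,Z\rangle$ fits $X$, so irreducible concepts are prime.

**Definition 3.** A family $\Pi$ of concepts is a *basis* if, for every concept $X$ and every $w\in X$, some $\alpha\in\Pi^*$ fits $X$ and has $w\in\bar\alpha$.

The next theorem makes no assumption about the language.

**Theorem 1.** *For every language $L$, the family $\mathfrak I(L)$ is a basis, and it is contained in every basis.*

*Proof.* A nonempty concept that is missing from some basis is reducible by definition. This proves the second claim.

For the first, let $w\in X$ and use induction on $\omega(X)+|w|$. There are finitely many concepts $\mathrm{cl}(\{w_0,w\})$ with $w_0$ a shortest string of $X$. Choose one, $Y$, that is minimal under inclusion. Then $Y\subseteq X$ and $\omega(Y)=\omega(X)$. If $Y$ is irreducible, take $\alpha=\langle Y\rangle$.

Otherwise some $\langle Y_1,\dots,Y_k\rangle$ fits $Y$, where every $Y_i\ne Y$ and $w=w_1\cdots w_k$ with $w_i\in Y_i$. We have
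$$\sum_{i}\bigl(\omega(Y_i)+|w_i|\bigr)=\omega(X)+|w|.$$
Suppose that the $i$th term equals the whole sum. Then all the other factors are nullable, so $Y_i\subseteq Y$. Also $Y_i$ contains $w$ and a shortest string of $X$. The minimality of $Y$ gives $Y_i=Y$, a contradiction.

So every term is smaller than the sum. By induction there are $\alpha_i\in\mathfrak I(L)^*$ fitting $Y_i$ with $w_i\in\bar\alpha_i$. The sequence $\alpha_1\cdots\alpha_k$ fits $X$, and its product contains $w$. □

**Definition 4.** $\mathfrak L_{\rm I}$ is the class of languages $L$ for which $\mathfrak I(L)$ is finite. Equivalently, these are the languages that have a finite basis.

This class contains every language with finitely many primes, and hence $\mathfrak L_{\rm P}$ and all regular languages.

**Example 1.** Let $L_b=\{a^nxb^n\mid n\ge0\}$, $L_c=\{a^nxc^n\mid n\ge 0\}$ and $L=L_b\cup L_c$. Clark (2015, Example 8) places this language outside $\mathfrak L_{\rm P}$, because all the sets $\{b^n,c^n\}$ are prime.

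The nonempty concepts are $\Sigma^*$, some singletons (including the four letters), and the sets
$$\{b^n,c^n\},\quad a^nL_b,\quad a^nL_c,\quad L_bb^n,\quad L_cc^n,\quad L_bb^n\cup L_cc^n.$$
In each union the two parts have equal width. So $\Sigma^*$, $L_b$, $L_c$ and the four letters form a basis, and $L\in\mathfrak L_{\rm I}$.

The part of the descending chain condition that we need holds automatically in this class.

**Lemma 1.** *If $L\in\mathfrak L_{\rm I}$, there is no infinite strictly descending chain of nonempty concepts of bounded width.*

*Proof.* Suppose that $X_1\supsetneq X_2\supsetneq\cdots$ is such a chain. The widths are nondecreasing, so we may assume that they are all equal. By Theorem 1, choose $\alpha_i\in\mathfrak I(L)^*$ fitting $X_i$ with $\bar\alpha_i\not\subseteq X_{i+1}$. Higman's lemma gives $i<j$ with $\alpha_i\preceq\alpha_j$. By (2),
$$\bar\alpha_i\subseteq\bar\alpha_j\subseteq X_j\subseteq X_{i+1},$$
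a contradiction. □

**Lemma 2.** *If $L\in\mathfrak L_{\rm I}$, every nonempty concept $X$ has a name and is a finite product of primes.*

*Proof.* The named concepts containing $X$ have width at most $\omega(X)$. By Lemma 1 there is a minimal one, $C^\triangleleft$. If $w\in C^\triangleleft\setminus X$, some context accepts all of $X$ but not $w$. Adding it to $C$ contradicts minimality. So $C$ names $X$.

For the second claim, order the nonempty concepts by width, and those of equal width by inclusion. This order is well founded by Lemma 1. Suppose that $X=YZ$ with $Y,Z\neq X$. Either $\omega(Y)<\omega(X)$, or $Z$ is nullable and $Y\subsetneq X$. So $Y$ precedes $X$, and likewise $Z$ does. The claim follows by induction. □

## 5 Canonical Grammar Based on Irreducibles

Fix $L\in\mathfrak L_{\rm I}$. For a nonempty concept $X$ define
$$\Gamma(X)=\{\alpha\in\mathfrak I(L)^*\mid \alpha\text{ fits }X\},$$
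and put $\Gamma(\emptyset)=\emptyset$.

**Lemma 3.** *$\Gamma(X)$ is a regular language over the alphabet $\mathfrak I(L)$.*

*Proof.* Assume $X\neq\emptyset$. The sequences of width exactly $\omega(X)$ form a regular language. Call such a sequence *bad* if its product is not contained in $X$. There are finitely many $\preceq$-minimal bad sequences $\beta_1,\dots,\beta_m$. By (2), a sequence $\alpha$ of width $\omega(X)$ is bad exactly when $\beta_i\preceq\alpha$ for some $i$. This is a regular condition. □

**Definition 5.** The grammar $\mathcal G_{\rm I}(L)$ has a start symbol $S$, a nonterminal for each $P\in\mathfrak I(L)$, and the productions

- $S\to\alpha$ for $\alpha\in\Gamma(L)$;
- $P\to\lambda$ if $\lambda\in P$;
- $P\to a\alpha$ for $a\in\Sigma$ and $\alpha\in\Gamma(a^{-1}P)$.

By Lemma 3, the right-hand sides for each nonterminal $N$ form a regular set $\rho(N)$. We write this as an ordinary finite CFG in the usual way, as Kuriyama (2026) also does for his prime grammars. Add a nonterminal $[R]$ for each nonempty left quotient $R$ of one of the sets $\rho(N)$. The productions are $N\to[\rho(N)]$ and $[R]\to x[x^{-1}R]$, whenever the bracketed sets are nonempty, together with $[R]\to\lambda$ if $\lambda\in R$.

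The construction makes no choices, not even an ordering of the alphabet.

**Theorem 2.** *Every $L\in\mathfrak L_{\rm I}$ is generated by $\mathcal G_{\rm I}(L)$, and each nonterminal $P\in\mathfrak I(L)$ generates exactly the set $P$. In particular, every language with finitely many primes is context-free.*

*Proof.* In each production of Definition 5, the product on the right is contained in the set on the left, reading $S$ as $L$. So $P$ generates only strings of $P$, and $S$ only strings of $L$.

Conversely, let $w\in P$ and use induction on $|w|$. The case $w=\lambda$ has its own production. If $w=av$, then $v$ belongs to the concept $a^{-1}P$. By Theorem 1 there is $\langle P_1,\dots,P_k\rangle\in\Gamma(a^{-1}P)$ with $v=v_1\cdots v_k$ and $v_i\in P_i$. Each $v_i$ is shorter than $w$, so
$$P\Rightarrow aP_1\cdots P_k\Rightarrow^*w.$$
Applying Theorem 1 to $L$ now shows that $S$ generates all of $L$. □

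A learner cannot simply test concepts for irreducibility one at a time, since it might be wrong for a while about each of infinitely many candidates. Theorem 1 lets it test a whole family at once.

**Theorem 3.** *There is a learner that strongly learns $\mathcal G_{\rm I}(L)$ for every $L\in\mathfrak L_{\rm I}$.*

*Proof.* We claim that a finite list $\Pi$ of named concepts is a basis exactly when the following holds:

> For every finite set $C$ of contexts and every $w\in C^\triangleleft$, there is $\alpha\in\Pi^*$ of length at most $|w|$ such that $w\in\bar\alpha$, $\omega(\bar\alpha)=\omega(C^\triangleleft)$ and $\bar\alpha\subseteq C^\triangleleft$.

By Lemma 2, the sets $C^\triangleleft$ include all nonempty concepts. The length bound loses nothing, because members of $\alpha$ that contribute $\lambda$ to a factorisation of $w$ can be deleted, by (2). This proves the claim.

The statement is refutable. Its existential quantifier ranges over a computable finite set, both widths can be computed by examining strings of length at most $|w|$, and the final inclusion is refutable.

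The learner performs three limit computations.

1. It finds the first finite list of names that denotes a basis. One exists, by Theorem 1 and Lemma 2.
2. It finds the first shortest sublist that is a basis. By Theorem 1 this lists $\mathfrak I(L)$ without repetition.
3. It finds $\Gamma(X)$ for $X=L$ and for each $X=a^{-1}P$, as follows. It conjectures the empty set until a string of $X$ is found, and then computes $\omega(X)$. It enumerates the bad sequences of Lemma 3. At each stage it conjectures the set of sequences of width $\omega(X)$ that lie above no bad sequence found so far. Once the finitely many minimal bad sequences have appeared, this set is $\Gamma(X)$.

At each stage the learner outputs the grammar of Definition 5 built from its current conjectures, in a fixed encoding. The outputs converge to a grammar isomorphic to $\mathcal G_{\rm I}(L)$. □

## 6 Finitely Many Primes and the Chain Condition

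We now add the ascending chain condition (ACC) on $\mathfrak B(L)$. The results of this section apply to every language in $\mathfrak L_{\rm P}$.

**Lemma 4.** *If $L$ has finitely many primes and satisfies the ACC, it has finitely many concepts of each width.*

*Proof.* Given infinitely many concepts of equal width, write each as a product of primes, by Lemma 2. Higman's lemma and (2) give an infinite ascending chain among them. □

**Theorem 4.** *If $L$ has finitely many primes and satisfies the ACC, then $L$ and its reversal are accepted by deterministic pushdown automata without $\lambda$-moves.*

*Proof.* The hypothesis is preserved by reversal, so we treat $L$, which we may assume nonempty. Let $t$ bound the widths of the nonempty primes. The states will be the nullable concepts, and the stack symbols the concepts of width between $1$ and $t$. Both sets are finite by Lemma 4.

Every nonempty concept $X$ can be written as $NY_1\cdots Y_k$, with $N$ a state and the $Y_i$ stack symbols. To see this, cut a prime decomposition of $X$ just before each non-nullable prime, and replace each block by its closure. The first block may be empty. The product remains $X$, by (1). The widths of the blocks cannot increase and still sum to $\omega(X)$, so they are unchanged. Fix one such expression for each $X$.

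After reading $u$, the automaton will have state $N$ and stack $Y_1\cdots Y_k$, top first, with
$$u^{-1}L=NY_1\cdots Y_k.$$
It starts with the expression for $L$. Suppose that the next letter is $a$.

If $k=0$, it moves to the expression for $a^{-1}N$.

If $k\ge1$, put $Z=\mathrm{cl}(NY_1)$. By (1), $u^{-1}L=ZY_2\cdots Y_k$. Comparing widths shows that $Z$ is not nullable. Hence
$$(ua)^{-1}L=(a^{-1}Z)\,Y_2\cdots Y_k.$$
The automaton replaces $N$ and $Y_1$ by the expression for $a^{-1}Z$.

In either case it rejects if the quotient is empty. Each move depends only on the state, the top symbol and the letter. Finally, $u\in L$ exactly when $k=0$, which the automaton can record in its state by marking the lowest stack symbol. □

Thus every language in $\mathfrak L_{\rm P}$ is unambiguous and can be recognised in linear time. We can also learn the full set of primes, from which Clark's first grammar takes its nonterminals.

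**Theorem 5.** *There is an algorithm with membership queries that, for every $L$ with finitely many primes and the ACC, converges to a list of names for exactly the nonempty primes.*

*Proof.* We first find a bound on the widths of the primes. For a number $t$, consider this refutable statement:

> For every nonempty named concept $X$ of width greater than $t$, and every finite $F\subseteq X$, each $w\in F$ can be cut into nonempty strings, $w=u_wv_w$, so that $u_wv_{w'}\in X$ for all $w,w'\in F$.

Suppose that all nonempty primes have width at most $t$. Then a prime decomposition of such an $X$ has at least two non-nullable members, and cutting between them proves the statement.

Conversely, suppose that the statement holds. Each string has finitely many cuts, so König's lemma gives compatible cuts for all the strings of $X$. Then $X=YZ$, where $Y=\{u_w\mid w\in X\}$ and $Z=\{v_w\mid w\in X\}$ both have width less than $\omega(X)$. By (1), $X=\mathrm{cl}(Y)\,\mathrm{cl}(Z)$ is composite. Every nonempty concept has a name, so $t$ bounds the widths of the primes. Such a $t$ can therefore be found in the limit.

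Next find a finite list of names of concepts of width at most $t$, such that every named concept of width at most $t$ equals one on the list. This condition is refutable, and such a list exists by Lemma 4. The factors of a listed concept are themselves listed. So primality and repetition on the list are determined by finitely many refutable equalities. □

## 7 Grammars Based on MSI-JSI-Primes

We recall the second approach of (Clark, 2015). A concept is JSI if it is $\mathrm{cl}(\{w\})$ for one string $w$, and MSI if it is $\{c\}^\triangleleft$ for one context $c$. We abbreviate $\mathrm{cl}(\{w\})$ to $\mathrm{cl}(w)$. Let $V(L)$ be the set of primes that are both MSI and JSI, other than $\mathrm{cl}(\lambda)$.

Preorder sequences by inclusion of their products. A set of sequences is *finitely Noetherian* if it has finitely many maximal members and each member lies below a maximal one.

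**Definition 6** (Clark, 2015)**.** $L\in\mathfrak L_{\rm MJ}$ if, writing $V=V(L)$:

1. $L$ is nonempty and $\lambda\notin L$;
2. $V$ is finite;
3. every context that accepts a letter accepts all of some member of $V$ containing that letter;
4. for each $X\in V$, the set $\{\alpha\in V^+\mid\bar\alpha\subsetneq X\}$ is finitely Noetherian;
5. the set $\{\alpha\in V^+\mid\bar\alpha\subseteq L\}$ is finitely Noetherian.

The nonterminals of the canonical grammar $\mathcal G_{\rm MJ}(L)$ are the members of $V(L)$ and a start symbol. We show that even their number cannot be computed in the limit.

Fix a deterministic universal Turing machine. Its halting computations can be encoded as a set $\mathrm{Val}\subseteq\Delta^*$ with context-free complement (Hartmanis, 1967). For a program $e$, let $x_e\in\Delta^+$ be the prefix of the initial configuration that specifies $e$, including its delimiter. The members of $\mathrm{Val}$ beginning with $x_e$ then correspond one to one with the inputs on which $e$ halts.

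Let $\mathrm{Fin}$ be the set of programs that halt on finitely many inputs. It is $\Sigma^0_2$-complete, so by the limit lemma it is not computable in the limit (Soare, 1987).

For a new letter $b$, the language
$$J=\{b^n\delta\mid n\ge1,\ \delta\in\Delta^*,\ \text{and either }\delta\notin\mathrm{Val}\text{ or }|\delta|<n\}$$
is context-free, and $bJ\subseteq J$. Take a grammar for $J$ in Chomsky normal form whose start symbol $I$ occurs on no right-hand side. Add $I\to bI$, which does not change its language. Then add the following productions, using new symbols $H,A,D,R,Q,T,a,f,\sharp,0,1$:
$$
\begin{aligned}
H&\to Af\mid D\mid R, & A&\to aA,\\
D&\to aD\mid QI, & Q&\to aQb,\\
R&\to Qx_e\mid Rd\quad(d\in\Delta), & T&\to\sharp\mid\kappa(Z)\,T\,Z\quad(Z\in W_0).
\end{aligned}
$$
Here $W$ is the set of all symbols, terminal or not, and $W_0=W\setminus\{H,f\}$. The map $\kappa$ assigns distinct strings of one fixed length over $\{0,1\}$ to the members of $W_0$.

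Write ${\downarrow}w$ for the set of sentential forms derivable from $w\in W^*$, including $w$ itself. No symbol derives $\lambda$, and none derives itself in a positive number of steps.

We now treat every member of $W$ as a letter, so that each nonterminal has a word of its own, as in the anchored grammars of Clark and Fijalkow (2020). Add a further letter $\hat Z$ for each $Z\in W$, and define
$$L_e=\bigcup_{Z\in W}\hat Z\hat Z\,({\downarrow}Z)\,\hat Z\hat Z.$$
The alphabet does not depend on $e$, and a CFG for $L_e$ can be computed from $e$. The concept that matters is
$$U={\downarrow}(Af)\cup{\downarrow}D=a^*\bigl(\{Af,D\}\cup Q\,{\downarrow}I\bigr).$$
The second equality uses $b\,{\downarrow}I\subseteq{\downarrow}I$.

**Lemma 5.** *In $\mathfrak B(L_e)$:*

1. *if $w\in W\cup W_0^*$, then $\mathrm{cl}(w)={\downarrow}w$, and this concept is MSI;*
2. *every other $w\in W^*$ that is accepted by some context has $\mathrm{cl}(w)=U$;*
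3. *$U$ is MSI if and only if $e\in\mathrm{Fin}$.*

*Proof.* Since $L_e$ is closed under rewriting, ${\downarrow}w\subseteq\mathrm{cl}(w)$. For $Z\in W$, the context $\hat Z\hat Z\Box\hat Z\hat Z$ accepts exactly ${\downarrow}Z$. For $w=Z_1\cdots Z_k\in W_0^*$, the context
$$\hat T\hat T\,\kappa(Z_k)\cdots\kappa(Z_1)\,\sharp\,\Box\,\hat T\hat T$$
accepts exactly ${\downarrow}w$. This is because the maximal prefix over $\{0,1\}$ of a sentential form of $T$ determines which productions $T\to\kappa(Z)TZ$ produced that prefix. This proves part 1.

The strings in part 2 have length at least two and contain $H$ or $f$. The only such strings occurring in sentences are $a^kAf$, for $k\ge0$. Each is accepted by exactly the contexts
$$c_n=\hat H\hat Ha^n\Box\hat H\hat H\qquad(n\ge0).$$
The context $c_0$ accepts ${\downarrow}H=\{H\}\cup U\cup{\downarrow}R$. For $n\ge1$, the context $c_n$ accepts $U\cup U_n$, where
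$$U_n=\{a^kQb^{k+n}x_e\delta\mid k\ge0,\ \delta\in\Delta^*\}.$$
The sets $U_n$ are pairwise disjoint, so the strings accepted by all the $c_n$ are exactly those of $U$. This proves part 2.

A context defining $U$ must accept $Af$ and reject $H$, so it is some $c_n$ with $n\geq 1$. Thus $U$ is MSI exactly when $U_n\subseteq U$ for some $n\ge1$. This inclusion says that $b^{k+n}x_e\delta\in J$ for all $k$ and $\delta$. Equivalently, every member of $\mathrm{Val}$ beginning with $x_e$ has length less than $n$. Such an $n$ exists exactly when $e\in\mathrm{Fin}$. □

**Lemma 6.** *$V(L_e)$ consists of $L_e$, the sets ${\downarrow}Z$ and $\{\hat Z\}$ for $Z\in W$, and also $U$ if $e\in\mathrm{Fin}$.*

*Proof.* The context $\Box\hat ZZ\hat Z\hat Z$ defines $\{\hat Z\}$. No sentence is a proper substring of another, so $L_e$ is the closure of any one sentence. Together with Lemma 5, this shows that the listed sets are MSI and JSI.

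For primality, suppose that $\mathrm{cl}(w)=Y_1Y_2$, where both factors are concepts different from $\mathrm{cl}(w)$. Write $w=uv$ with $u\in Y_1$ and $v\in Y_2$. Then $u\neq\lambda$, since otherwise $w\in Y_2\subseteq\mathrm{cl}(w)$ would force $Y_2=\mathrm{cl}(w)$. Likewise $v\ne\lambda$. We apply this in three ways.

- The closure of a letter is prime, since a letter has no such split.
- If $L_e$ were composite, two sentences with different hatted letters would both split properly. Recombining them gives a string with different first and last letters, which is not in $L_e$.
- If $U=\mathrm{cl}(Af)$ were composite, then $A\in Y_1$. Since $D\in Y_1Y_2$, the set $Y_2$ contains $D$ or $\lambda$. So $AD$ or $A$ would lie in $U$, which is false.

Conversely, let $X=\mathrm{cl}(w)=\{l\Box r\}^\triangleleft$ belong to $V(L_e)$.

Suppose first that $w\in W^*$. If $w\in W_0^*$ has length at least two, then ${\downarrow}w$ is a product of two concepts of smaller width, and is not prime. In the remaining cases Lemma 5 shows that $X$ is on the list.

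Now suppose that $w$ contains $\hat Z$. If $l=r=\lambda$, then $X=L_e$. Otherwise $\hat Z$ also occurs in $lr$, so every sentence formed with this context uses the same hatted letter. It occurs at most three times in $lr$, so $\lambda\notin X$. One of $l,r$ has length less than two, and by symmetry we take it to be $l$. Then every string of $X$ begins with $\hat Z$, and
$$X=\{\hat Z\}\cdot(\hat Z^{-1}X).$$
The second factor has smaller width than $X$, so primality gives $X=\{\hat Z\}$. □

**Lemma 7.** *$L_e\in\mathfrak L_{\rm MJ}$ for every $e$.*

*Proof.* Condition 1 is clear. By Lemma 6, $V$ is finite and contains the closure of each letter, which gives conditions 2 and 3.

No member of $V$ is nullable, so only finitely many sequences over $V$ have any given product. For conditions 4 and 5 it therefore suffices to find, in each set of sequences, a finite subset such that every member of the set lies below some member of the subset.

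*The concept $\{\hat Z\}$.* The set in condition 4 is empty.

*The concept ${\downarrow}Z$.* Let $\bar\alpha\subsetneq{\downarrow}Z$. If $U$ does not occur in $\alpha$, then $\bar\alpha={\downarrow}\gamma$ for a sentential form $\gamma\ne Z$ of $Z$. The first production $Z\to\rho$ in its derivation gives $\bar\alpha\subseteq{\downarrow}\rho\subsetneq{\downarrow}Z$. There are finitely many such $\rho$, and each ${\downarrow}\rho$ is a product over $V$.

If $U$ does occur, then $\bar\alpha$ contains a string with the substring $Af$ supplied by that occurrence. This forces $Z=H$ and $\bar\alpha=a^nU$ for some $n$. So $\alpha$ lies below $\langle U\rangle$, and $U\subsetneq{\downarrow}H$.

*The concept $U$, if it belongs to $V$.* Let $\bar\alpha\subsetneq U$. If $U$ does not occur in $\alpha$, then $\bar\alpha={\downarrow}\gamma$ with $\gamma\in U$. So $\bar\alpha$ is contained in ${\downarrow}(Af)$ or in ${\downarrow}D$. If $U$ does occur, then $\bar\alpha=a^nU\subseteq aU$ with $n\ge1$. The sets ${\downarrow}(Af)$, ${\downarrow}D$ and $aU$ are products over $V$ and proper subsets of $U$.

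*The concept $L_e$.* If $\bar\alpha\subseteq L_e$, then either $\alpha=\langle L_e\rangle$ or $\bar\alpha$ is contained in one of the products $\hat Z\hat Z({\downarrow}Z)\hat Z\hat Z\subsetneq L_e$. This completes condition 4 and also gives condition 5. □

**Theorem 6.** *There is an alphabet over which no learner strongly learns $\mathcal G_{\rm MJ}(L)$ for all $L\in\mathfrak L_{\rm MJ}$. This remains true if the learner is also given a CFG for $L$.*

*Proof.* From $e$ we can compute a CFG for $L_e$, enumerate $L_e$ and answer membership queries. Run the supposed learner on this information. By Lemma 7 it converges to a grammar isomorphic to $\mathcal G_{\rm MJ}(L_e)$.

By Lemma 6, this grammar has $2|W|+3$ nonterminals if $e\in\mathrm{Fin}$ and $2|W|+2$ otherwise, counting the start symbol. Counting the nonterminals of the successive hypotheses would therefore compute $\mathrm{Fin}$ in the limit, which is impossible. □

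## 8 Example

We illustrate the canonical grammar with a language which also shows that Theorem 4 needs its chain condition:
$$L=\{a^nb^m\mid n\le m\le 2n\}.$$
It is well known that $L$ is not deterministic. A deterministic automaton for it could be modified to read $c$ in place of $b$ after first accepting a nonempty prefix. The language $\{a^nb^nc^k\mid k\le n\}$ would then be context-free.

For integers $s,t$, put
$$K(s,t)=\{a^nb^m\mid n+s\le m\le 2n+t\}.$$
The context $a^p\Box b^q$ accepts $K(p-q,2p-q)$. Each $K(s,t)$ is an intersection of two such sets, so it is a concept. The other nonempty concepts are $\Sigma^*$ and certain finite intervals of $a^*$ or $b^*$. The contexts $\Box abb$, $\Box abbb$, $aabbb\Box$ and $aab\Box$ show, after taking intersections, that these intervals include $\{a\}$, $\{b\}$, $\{\lambda,a\}$ and $B=\{\lambda,b\}$.

Every $K(s,t)$ except $K(0,0)=L$ is composite:
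$$
K(s,t)=\begin{cases}
\{a\}\cdot K(s+1,t+2)&\text{if }t<\max(0,s),\\
\{\lambda,a\}\cdot K(s+1,t)&\text{if }s<0\le t,\\
K(s-1,t-1)\cdot\{b\}&\text{if }1\le s\le t,\\
K(0,t-1)\cdot B&\text{if }s=0<t.
\end{cases}
$$
An interval containing a string of length at least two is a product of two sets different from $\{\lambda\}$. If it is a concept, then by (1) it is the product of their closures. Since it is finite, it equals neither closure, and so is composite.

Hence $L$ has finitely many primes, although it is not deterministic. Its irreducible concepts are $\{a\}$, $\{b\}$, $\{\lambda,a\}$, $B$ and $L$. Writing $b$ also for the nonterminal $\{b\}$, the productions for $L$ and $B$ in Definition 5 are
$$L\to\lambda\mid ab\mid abB\mid aBb\mid aLb\mid aLbB\mid aLBb,\qquad B\to\lambda\mid b.$$
The strings alone thus determine an analysis in which each $a$ is matched by one obligatory $b$ and one optional $b$.

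## 9 Discussion and Conclusion

Every language has a least basis, and when it is finite it yields a strongly learnable grammar. The reason is that being a basis is a refutable property of a finite family, and every basis contains the least one. Being MSI, by contrast, asserts that some context has a refutable property. Section 7 shows that this extra quantifier cannot be removed. Theorem 6 concerns the particular canonical form $\mathcal G_{\rm MJ}$, and does not exclude other canonical forms for the same languages.

The positive results have limits. We have proved no efficiency bounds. Unlike the learners of Clark (2014) and Kuriyama (2026), ours uses membership queries. Some information beyond positive data is unavoidable, since $\mathfrak L_{\rm I}$ contains all regular languages (Gold, 1967).

A finite basis is also not necessary for context-freeness. In the Dyck language over $a,b$, the concept accepted by $a^n\Box b^n$ is irreducible for every $n\ge1$. It is nullable and is the closure of $b^na^n$, which cannot be cut into shorter strings with equally many $a$'s and $b$'s.

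Finally, the canonical grammar may be ambiguous, as it is in Section 8. We do not know whether a language with a finite basis can be inherently ambiguous.
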